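\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\Elig}{\mathit{Elig}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\LARGE\bf Bounded-Time Nonblocking Supervisory Control with Binary Time Bounds:\\ Polynomial-Time Cases and Exact Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Wu, Gou, Zhu and Cai computed the maximally permissive supervisor under which a timed discrete-event system completes each of $M$ tasks within a deadline counted in ticks. Their time bound is quadratic in the size of the tick-automaton and in the product of the deadlines, so it grows with the clock resolution. We solve the same problem on run-length encoded tick-automata, with all durations and deadlines written in binary. This encoding includes ordinary tick-automata, and it is compact for sequential plants, in which every transition restarts the timers. For each fixed $M$ we synthesize the supervisor in polynomial time, with a bound on the number of arithmetic operations that is independent of the resolution, in two cases: when the number of distinct durations is fixed, and when uncontrollable events affect only the duration of an activity and not its successor. Without these restrictions, solvability is decidable in polynomial time for one task, is NP-complete for two tasks, and is EXPTIME-complete for every fixed $M\ge3$. The lower bounds hold for sequential plants with equal deadlines and no safety specification.
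\end{abstract}

\section{Introduction}

Supervisory control theory \cite{RW,WC} restricts a plant as little as possible so that it obeys a specification and remains able to finish its tasks. In the timed discrete-event systems (TDES) of Brandin and Wonham \cite{BW}, time advances by occurrences of an event $\tick$, and one can also ask how soon the tasks are finished. Building on the untimed theory of \cite{ZWWC}, Zhang, Wu, Gou, Zhu and Cai \cite{Z} posed the \emph{bounded-time nonblocking supervisory control problem} (BTNSCP). It requires that from every point of the closed-loop behavior, each task $i\in\{1,\dots,M\}$ be completed within $N_i$ ticks. They proved that a solvable instance has a maximally permissive solution, and computed it in time
\begin{equation}\label{eq:old}
O\Big(\big(|Q|\,|X|\,|\Sigma|\textstyle\prod_{i=1}^M N_i\big)^2\Big)
\end{equation}
\cite[Theorems 4 and 5]{Z}. Here $Q$ and $X$ are the state sets of the plant and the specification, and $\Sigma$ is the event set.

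The quantities $|Q|$ and $N_i$ depend on the unit of time. A finer clock enlarges all of them, although the physical system is unchanged. Even for one task, (\ref{eq:old}) is exponential in the number of digits of the time bounds. This paper asks when that dependence can be removed. We store each chain of like states joined by ticks as a single \emph{phase} with a length written in binary, and synthesize on phases without expanding them.

Timed synthesis without explicit tick events has been studied for ordinary nonblockingness, for instance in \cite{Mir,Ras}. The work closest to ours concerns \emph{consumption games} \cite{BCKN}, in which resources are spent and reloaded. The time left for a task is such a resource. For $d$ resources, $n$ states and largest consumption $\ell$, all minimal sufficient capacities are computed in \cite{BCKN} in time $(d\ell n)^{O(d\cdot d!)}$. Polynomial-time decidability for fixed $M$ on \emph{explicit} tick-automata is thus essentially known. That bound depends on the value of $\ell$, however, and is exponential for binary durations.

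As for lower bounds, the PSPACE-hardness results for consumption games \cite{BCKN}, cyclic routing \cite{HO} and pinwheel scheduling \cite{Pin} let the number of resources or tasks grow. EXPTIME-hardness in fixed dimension is known for two-clock timed games \cite{JT} and two-dimensional window games \cite{CDRR}, using equality guards and weights of opposite signs, respectively. The BTNSCP offers neither device: all tasks age at the same rate, and being early never hurts. To our knowledge, its complexity for a fixed number of tasks and binary durations has not been determined.

Our results are the following.
\begin{itemize}
\item First, we give one algorithm for all instances, which computes the maximally permissive supervisor on a grid of remaining times. On the full grid it is a standard safety-game computation, and its cost is essentially the square root of (\ref{eq:old}).
\item Second, for fixed $M$ and a fixed number of distinct phase lengths, a grid of polynomial size is exact, however large the lengths and deadlines are.
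\item Third, for fixed $M$ the same holds with arbitrary lengths if the plant is \emph{nonbranching}, meaning that uncontrollable events create uncertainty about timing only. The vehicle plant of \cite{Z} is of this kind.
\item Fourth, we classify the unrestricted problem on phases. It is polynomial for $M=1$ (by a routine argument), NP-complete for $M=2$, and EXPTIME-complete for each $M\ge3$. For three tasks, a worst-case dependence on a positive power of the deadline is necessary, without any complexity assumption.
\end{itemize}

Section II recalls the BTNSCP and gives an example. Section III introduces phase automata and states the two main theorems. Section IV proves the synthesis bounds, Section V proves the classification, and Section VI concludes.

\section{Preliminaries and Motivating Example}

\subsection{Bounded-Time Nonblocking Supervisory Control of TDES}

A TDES \cite{BW,WC} is given by an activity graph with activities $A$, events $\Sigma_{act}$ and partial transition function $\delta_{act}$. Each event $\sigma$ has integer time bounds $0\le l_\sigma\le u_\sigma$, where $u_\sigma=\infty$ is allowed. The timer of $\sigma$ runs while $\sigma$ is defined at the current activity, and is reset when $\sigma$ occurs or ceases to be defined. The event is eligible once its timer has reached $l_\sigma$. The event $\tick$ is eligible unless some running timer has reached its upper bound.

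These rules yield a finite \emph{tick-automaton} ${\bf G}=(Q,\Sigma,\delta,q_0,Q_m)$ over $\Sigma=\Sigma_{act}\cup\{\tick\}$, with closed and marked behaviors $L({\bf G})$ and $L_m({\bf G})$. As in \cite{Z}, ${\bf G}$ is \emph{activity-loop-free}: every cycle contains a tick. The prohibitible and forcible events are $\Sigma_{hib},\Sigma_{for}\subseteq\Sigma_{act}$, and the uncontrollable events are $\Sigma_{uc}=\Sigma_{act}\setminus\Sigma_{hib}$.

Let $\mathcal I=\{1,\dots,M\}$. An instance also has a specification $E\subseteq\Sigma^*$, a cover $\{Q_{m,i}\mid i\in\mathcal I\}$ of $Q_m$, and positive integer deadlines $N_i$. Put $K=E\cap L_m({\bf G})$. For $K'\subseteq K$, let $\overline{K'}$ be its prefix closure, and let
\[
K'_i=\{s\in K'\mid\delta(q_0,s)\in Q_{m,i}\},\qquad \Elig_{K'}(s)=\{\sigma\mid s\sigma\in\overline{K'}\}.
\]
The language $K'$ is \emph{controllable} if for each $s\in\overline{K'}$ the set $\Elig_{K'}(s)$ contains all uncontrollable events eligible in ${\bf G}$, and omits an eligible $\tick$ only if it contains a forcible event. It is \emph{bounded-time completable} if for all $s\in\overline{K'}$ and $i\in\mathcal I$ the set
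\[
M_{K',i}(s)=\{t\mid st\in K'_i,\ st'\notin K'_i\text{ for every proper prefix }t'\text{ of }t\}
\]
is nonempty and each of its strings has at most $N_i$ ticks.

We write $K^\uparrow$ for the largest sublanguage of $K$ with both properties, called $\sup\mathcal{CBTC}$ in \cite{Z}. The BTNSCP is solvable if and only if $K^\uparrow\neq\emptyset$, and its maximally permissive solution then allows exactly $\Elig_{K^\uparrow}(s)$ after $s$ \cite[Theorems 2 and 4]{Z}.

\subsection{Motivating Example}

\begin{example}\label{ex:1}
A vehicle waits at a depot and can be sent on trip 1 or trip 2 by prohibitible and forcible events with bounds $(0,\infty)$. The trips end with uncontrollable events whose bounds are $(\lambda,2\lambda)$ and $(2\lambda,3\lambda)$, where $\lambda$ is the number of ticks per minute. Trip $i$ ends in an activity marked for task $i$, from which an event with bounds $(0,0)$ leads back to the depot. The deadlines are $N_1=5\lambda$ and $N_2=9\lambda$.

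The tick-automaton has $5\lambda+5$ states, so (\ref{eq:old}) grows at least like $\lambda^6$. The solution, on the other hand, has the same form for every $\lambda$. Let $r_i$ be the time left for task $i$. At the depot, serving task 1 first requires $r\ge(2\lambda,5\lambda)$, and serving task 2 first requires $r\ge(5\lambda,3\lambda)$. Either condition suffices, because the two trips can then alternate forever. The supervisor only has to compare two counters with these two vectors. \hfill$\diamond$
\end{example}

\section{Problem Formulation with Binary Time Bounds}

We first fix the input format.

\begin{defn}
A \emph{phase automaton} ${\bf P}=(P,\Sigma,\eta,p_0,\ell,\tau)$ has a finite set $P$ of phases, all reachable from $p_0$ under a partial transition function $\eta:P\times\Sigma\to P$. Each phase has an integer length $\ell(p)\ge1$ and a task set $\tau(p)\subseteq\mathcal I$. We write $\Sigma(p)$ for the events defined at $p$, and require $\ell(p)=1$ if $\tick\notin\Sigma(p)$.

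The \emph{unfolding} of ${\bf P}$ has states $(p,c)$ with $0\le c<\ell(p)$, and starts at $(p_0,0)$. If $c<\ell(p)-1$, then $\tick$ leads from $(p,c)$ to $(p,c+1)$. In all other cases $\sigma\in\Sigma(p)$ leads to $(\eta(p,\sigma),0)$.

We say that ${\bf P}$ \emph{presents} an instance if its unfolding has closed behavior $L({\bf G})$, and a string that reaches $(p,c)$ belongs to $K_i$ exactly when $i\in\tau(p)$.
\end{defn}

Lengths and deadlines are written in binary. Throughout,
\[
n=|P|,\qquad \Lambda=\{1\}\cup\{\ell(p)\mid p\in P\},\qquad k=|\Lambda|.
\]
Since ${\bf G}$ is activity-loop-free, every cycle of ${\bf P}$ contains a tick.

\begin{remark}\label{rem:present}
Every instance of \cite{Z} is presented by the product of ${\bf G}$ with the completed automaton of the specification, with all lengths equal to 1. Then $n\le|Q|(|X|+1)$ and $k=1$.

The presentation can be exponentially smaller. Call a TDES \emph{sequential} if, whenever $\delta_{act}(a,\sigma)=a'$, no event other than $\sigma$ is defined at both $a$ and $a'$. All timers then start afresh on entry to an activity $a$. Let $u_a$ be the least upper time bound among the events defined at $a$. Cut the time spent in $a$ at $0$, at the lower bounds $l_\sigma\le u_a$ of these events, and at $u_a$ if it is finite. Each cut point starts a phase. The last phase has length 1, and it has a tick self-loop if $u_a=\infty$ and no tick otherwise.

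If the tasks are sets of activities and $E=\Sigma^*$, this gives $n\le2|A|+|\delta_{act}|$. If the time bounds take $h$ distinct values, then $k=O(h^2)$. A specification that self-loops $\tick$ at every state multiplies $n$ by at most $|X|+1$ and adds no new lengths. \hfill$\diamond$
\end{remark}

\begin{defn}\label{def:nb}
${\bf P}$ is \emph{nonbranching} if, whenever $\sigma\in\Sigma(p)$ is uncontrollable,

(i) $\Sigma(p)\subseteq\{\sigma,\tick\}$; and

(ii) if $p^+=\eta(p,\tick)$ is defined, then $\tau(p^+)=\tau(p)$ and $\eta(p^+,\sigma)=\eta(p,\sigma)$.
\end{defn}

The presentation of a sequential TDES in Remark~\ref{rem:present} is nonbranching if each activity has either only prohibitible events or a single event. This holds in Example~\ref{ex:1} and for the vehicle plant of \cite{Z}.

A supervisor written out as an automaton may need exponentially many states just to count ticks, so we implement it with counters. Let $R=\prod_i\{0,\dots,N_i\}$, ordered componentwise. For an integer vector $r$ and an integer $w\ge0$, define
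\[
(r\ominus_p w)_i=\begin{cases}N_i,&i\in\tau(p),\\ r_i-w,&i\notin\tau(p).\end{cases}
\]
Note that $(r\ominus_p w)\ominus_p w'=r\ominus_p(w+w')$. The \emph{budget} of the empty string is $r(\epsilon)=(N_1,\dots,N_M)$. If $s$ reaches $(p,c)$, then $r(s\sigma)$ is $r(s)\ominus_p1$ for $\sigma=\tick$ and $r(s)\ominus_p0$ otherwise. The triple $(p,c,r(s))$ is the \emph{configuration} of $s$.

An \emph{implementation} of the maximally permissive supervisor is a table from which $\Elig_{K^\uparrow}(s)$ can be computed, given the configuration of $s\in\overline{K^\uparrow}$, in time polynomial in the input size. \emph{Synthesis} means deciding whether $K^\uparrow\ne\emptyset$ and, if so, producing an implementation. An \emph{operation} is an addition, comparison or table access on integers of polynomial bit length.

\begin{thm}\label{thm:syn}
For an instance presented by a phase automaton, synthesis takes

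(a) $O\big(Mn|\Sigma|\prod_i(N_i+1)\big)$ operations in all cases;

(b) $O\big(|\Sigma|\,n^{1+kM(k+1)^{M-1}}\big)$ operations for fixed $M$ and $k$;

(c) $O\big((n^2|\Sigma|)^{1+M3^{M-1}}\big)$ operations for fixed $M$, if the phase automaton is nonbranching.
\hfill$\diamond$
\end{thm}

The bounds (b) and (c) involve neither the values of the lengths nor the deadlines. The next theorem shows that restrictions of this kind are needed.

\begin{thm}\label{thm:cls}
Consider instances presented by phase automata, with a fixed number $M$ of tasks.

(a) For $M=1$, synthesis takes polynomial time.

(b) For $M=2$, solvability is NP-complete. Every solvable instance has an implementation consisting of at most $n$ budget vectors.

(c) For $M\ge3$, solvability is EXPTIME-complete. Moreover, there is $\varepsilon>0$ such that no deterministic Turing machine decides it in time $(\max_iN_i)^\varepsilon$ times a polynomial in the input size.

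The lower bounds hold for sequential TDES given by their activity graphs, with tasks that are sets of activities, $E=\Sigma^*$, and all deadlines equal. \hfill$\diamond$
\end{thm}

\section{The Supremal Sublanguage and Its Computation on Phases}

\subsection{Characterization of $K^\uparrow$}

A \emph{pattern} $\gamma\subseteq\Sigma(p)$ is \emph{admissible} at $p$ if

(A1) $\Sigma(p)\cap\Sigma_{uc}\subseteq\gamma$;

(A2) $\tick\in\Sigma(p)\setminus\gamma$ implies $\gamma\cap\Sigma_{for}\ne\emptyset$;

(A3) $\gamma\ne\emptyset$ unless $\tau(p)=\mathcal I$.

\noindent Supersets of admissible patterns within $\Sigma(p)$ are admissible. A set of configurations with budgets in $R$ is \emph{invariant} if each member has an admissible pattern, called a \emph{witness}, all of whose events lead to members. Unions of invariant sets are invariant, so there is a largest one, $\widehat W$.

\begin{pro}\label{pro:safe}
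Let $L$ be the set of strings in $L({\bf G})$ all of whose prefixes have their configurations in $\widehat W$. Then $K^\uparrow=L\cap K$ and $\overline{K^\uparrow}=L$.
\end{pro}

{\it Proof:} For $s\in L$, the set $\Elig_L(s)$ contains a witness and is therefore admissible. Fix $i$, and extend $s$ inside $L$ in any way for as long as the current string is outside $K_i$. By (A3), an extension is always available. Each tick lowers $r_i$, which stays in $[0,N_i]$, and tick-free stretches have bounded length. So every such extension reaches $K_i$, after at most $N_i$ ticks. Hence $\overline{L\cap K}=L$, and $L\cap K$ is bounded-time completable. It is controllable by (A1) and (A2).

Conversely, let $K'\subseteq K$ be controllable and bounded-time completable, and let $s\in\overline{K'}$. Fix $i$ and write $s=s_0t$, with $t$ as long as possible subject to $s_0t'\notin K_i$ for all proper prefixes $t'$ of $t$. Then $N_i-r_i(s)$ is the number of ticks in $t$. Take $t_1\in M_{K',i}(s)$. Since $K'_i\subseteq K_i$, we have $tt_1\in M_{K',i}(s_0)$, so $t$ has at most $N_i$ ticks. Thus $r(s)\in R$.

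The set $\Elig_{K'}(s)$ satisfies (A1) and (A2) by controllability. If it is empty, completability forces $s\in K_i$ for every $i$, so (A3) holds too. The configurations of the strings of $\overline{K'}$ therefore form an invariant set, and $K'\subseteq L\cap K$. \eop

We now eliminate the offsets $c$. For $\sigma\in\gamma$ put
\[
w_c(p,\gamma,\sigma)=\begin{cases}
0,&\tick\notin\gamma,\\
\ell(p)-c,&\sigma=\tick,\\
\ell(p)-c-1,&\tick\in\gamma,\ \sigma\ne\tick.
\end{cases}
\]
The \emph{phase game} has positions $(p,r)\in P\times R$. In one \emph{move}, the supervisor chooses an admissible $\gamma$ and the plant chooses $\sigma\in\gamma$. The move has \emph{duration} $w=w_0(p,\gamma,\sigma)$, it \emph{serves} the tasks in $\tau(p)$, and its \emph{outcome} is $(\eta(p,\sigma),r\ominus_pw)$. A set of positions is invariant if each member has an admissible pattern (again called a witness) with all outcomes in the set. Let $W$ be the largest invariant set, and let $W_p=\{r\mid(p,r)\in W\}$. We use three facts.

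(W1) A position lies in $W$ if and only if some admissible pattern has all its outcomes in $W$. Both $W$ and $\widehat W$ are closed under increasing the budget within $R$, because the upward closure of an invariant set is invariant.

(W2) For $r\in R$, membership in $W_p$ does not depend on the coordinates in $\tau(p)$, because the outcomes do not.

(W3) A play within $P\times R$ that never serves task $i$ has fewer than $n(N_i+1)$ moves. Indeed, it has at most $N_i$ tick moves and at most $n-1$ consecutive other moves. Hence, from any position of $W$, playing witnesses forces a visit to a phase $p$ with $i\in\tau(p)$.

\begin{pro}\label{pro:phase}
A configuration $(p,c,r)$ with $r\in R$ belongs to $\widehat W$ if and only if some admissible $\gamma$ satisfies
\begin{equation}\label{eq:star}
\big(\eta(p,\sigma),\,r\ominus_pw_c(p,\gamma,\sigma)\big)\in W\quad\text{for all }\sigma\in\gamma.
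\end{equation}
\end{pro}

{\it Proof:} Let $Z$ be the set of configurations that satisfy the condition. By (W1), $(p,0,r)\in Z$ if and only if $(p,r)\in W$. Take $(p,c,r)\in Z$ with pattern $\gamma$. A non-tick $\sigma\in\gamma$ leads to $(\eta(p,\sigma),0,r\ominus_p0)$, which is in $Z$ by upward closure. Suppose $\tick\in\gamma$. If $c=\ell(p)-1$, the tick leads into $Z$ by (\ref{eq:star}). Otherwise it leads to $(p,c+1,r\ominus_p1)$. This budget is at least $r\ominus_p(\ell(p)-c)\ge0$, and $\gamma$ satisfies (\ref{eq:star}) there with the same outcomes. So $Z$ is invariant and $Z\subseteq\widehat W$.

For the converse, put $W'=\{(p,r)\mid(p,0,r)\in\widehat W\}$ and fix a witness at each member of $\widehat W$. From $(p,c,r)\in\widehat W$, follow ticks to the first offset $c'\ge c$ at which the witness $\gamma$ omits $\tick$ or $c'=\ell(p)-1$.

If $\gamma$ omits $\tick$, then $(\eta(p,\sigma),r\ominus_p(c'-c))\in W'$ for all $\sigma\in\gamma$. By upward closure, (\ref{eq:star}) holds with $W'$ in place of $W$. If $\gamma$ contains $\tick$, then $c'=\ell(p)-1$, and the successors at that offset correspond exactly to the pairs in (\ref{eq:star}). Again (\ref{eq:star}) holds with $W'$. The case $c=0$ shows that $W'$ is invariant. Hence $W'\subseteq W$, and so $\widehat W\subseteq Z$. \eop

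Only two patterns need to be tried in (\ref{eq:star}). Let $\gamma_0$ consist of the non-tick events whose outcome with duration $0$ lies in $W$. Let $\gamma_1$ consist of the events whose outcome lies in $W$ when the durations for patterns containing $\tick$ are used. The condition holds if and only if $\gamma_0$ is admissible, or $\gamma_1$ is admissible and contains $\tick$.

By Propositions~\ref{pro:safe} and~\ref{pro:phase}, the instance is solvable exactly when $(p_0,r(\epsilon))\in W$, and $\Elig_{K^\uparrow}(s)$ is obtained from $O(|\Sigma|^2)$ membership tests for $W$. Any table that supports such tests in polynomial time is therefore an implementation.

\subsection{Computation on a Grid}

A \emph{grid} is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq\{0,\dots,N_i\}$. It is \emph{adequate} if it contains every minimal element of every $W_p$. Let $\lfloor r\rfloor$ be the largest grid point that is at most $r$, if there is one.

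\begin{algorithm}[h]
\caption{: Computing $W$ on a grid}\label{alg:grid}
{\bf Input}: phase automaton ${\bf P}$, deadlines $N_i$, sorted sets $B_1,\dots,B_M$.\\
{\bf Output}: set $Y\subseteq P\times B$.\\[3pt]
{\bf Step 1.} Set $Y=P\times B$.\\
{\bf Step 2.} Call an outcome $(p',r')$ \emph{good} if $\lfloor r'\rfloor$ exists and $(p',\lfloor r'\rfloor)\in Y$. While some member of $Y$ has no admissible pattern whose outcomes are all good, delete that member.\\
{\bf Step 3.} Output $Y$.
\end{algorithm}

\begin{pro}\label{pro:grid}
Algorithm~\ref{alg:grid} can be run in $O(Mn|\Sigma||B|)$ operations. If $B$ is adequate, then a position $(p,r)$ lies in $W$ if and only if $\lfloor r\rfloor$ exists and $(p,\lfloor r\rfloor)\in Y$.
\end{pro}

{\it Proof:} Rounding only lowers budgets. So the upward closure of the final $Y$ is invariant and lies in $W$, which gives the ``if'' part. If $B$ is adequate and $r\in W_p$, then $\lfloor r\rfloor$ exists and dominates a minimal element of $W_p$, so $\lfloor r\rfloor\in W_p$. By induction on the deletions, no member of $W\cap(P\times B)$ is ever deleted. This gives the ``only if'' part.

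Each grid position has at most $2|\Sigma|$ relevant outcomes, those that determine $\gamma_0$ and $\gamma_1$. Their roundings are tabulated by merging sorted lists, once for each phase, coordinate and duration in $\{0,\ell(p)-1,\ell(p)\}$. We store reverse pointers from the rounded outcomes. For each of $\gamma_0,\gamma_1$ we maintain its size, its numbers of forcible and uncontrollable events, and whether it contains $\tick$. Admissibility is then tested in constant time, and each pointer is followed at most once. \eop

The grid $B=R$ is adequate, which proves Theorem~\ref{thm:syn}(a). For (b) and (c) we construct small adequate grids.

\subsection{A Fixed Number of Distinct Lengths}

Let $D(\mu)$ be the set of sums $\sum_{\lambda\in\Lambda}a_\lambda\lambda$ with integers $|a_\lambda|\le\mu$. Then $|D(\mu)|\le(2\mu+1)^k$. A move has duration $0$, $\lambda$ or $\lambda-1$ for some $\lambda\in\Lambda$, so the total duration of at most $\mu$ moves lies in $D(\mu)$.

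We bound the number of moves by an induction in the style of Rackoff \cite{Rac}; compare also \cite[Lemma 11]{BCKN}. The difference is that we count the values a budget can take, and never bound their magnitude. Define
\[
\mu_0=n,\qquad \mu_j=\mu_{j-1}+n\,j!\prod_{h=0}^{j-1}(2\mu_h+1)^k .
\]
For fixed $j$ and $k$, induction gives $\mu_j=O(n^{(k+1)^j})$. Call a finite play \emph{irredundant} if no position $(p,r)$ in it is later followed by a position $(p,r')$ with $r'\le r$.

\begin{lem}\label{lem:short}
An irredundant play whose moves serve at most $j$ tasks in total has fewer than $\mu_j$ moves.
\end{lem}

{\it Proof:} If no task is served, the budget never increases. The phases are then distinct, and there are fewer than $n$ moves.

For the inductive step we may assume that the set $S$ of served tasks has exactly $j\ge1$ elements. Consider a position $(p,r)$ preceded by at least $\mu_{j-1}$ moves. For $0\le h<j$, the last $\mu_h$ of these moves form an irredundant play, so they serve at least $h+1$ tasks. Order $S$ from the most recently served task to the least recently served. The task $i$ in place $h+1$ then has $N_i-r_i\in D(\mu_h)$.

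At such positions, the pair consisting of $p$ and the restriction of $r$ to $S$ thus takes at most $n\,j!\prod_{h<j}|D(\mu_h)|$ values. Coordinates outside $S$ never increase, so by irredundancy no value repeats. The play therefore has at most $\mu_j$ positions. \eop

\begin{pro}\label{pro:few}
The grid with $B_i=D(M\mu_{M-1})\cap[0,N_i]$ is adequate.
\end{pro}

{\it Proof:} For $(p,r)\in W$, let $\rho_i(p,r)$ be the least number of moves within which the supervisor, staying in $W$, can force a phase whose task set contains $i$. It is finite by (W3). It is nonincreasing in $r$, since a strategy can be replayed from a larger budget.

Let $r$ be minimal in $W_p$. From $(p,r)$, play $M$ consecutive stages. In stage $i$, choose patterns that strictly decrease $\rho_i$, until it is $0$. By monotonicity of $\rho_i$, each stage is irredundant. Its moves do not serve $i$, so by Lemma~\ref{lem:short} it has fewer than $\mu_{M-1}$ moves. We obtain a finite tree of plays in $W$, of depth less than $M\mu_{M-1}$, in which every branch visits a phase of every task.

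Let $r'_i$ be the maximum, over the branches, of the duration up to the first phase whose task set contains $i$. Then $r'\le r$ and $r'\in B$. Replay the tree from $(p,r')$. On each branch, coordinate $i$ stays nonnegative up to that first phase, and it agrees with the original play once that phase is left. At a leaf with phase $\bar p$, the two budgets can thus differ only in coordinates of $\tau(\bar p)$. The new leaves lie in $W$ by (W2). Backward induction with (W1) gives $r'\in W_p$, and minimality gives $r=r'\in B$. \eop

For fixed $M$ and $k$ this grid has $O(n^{kM(k+1)^{M-1}})$ points. Listing and sorting the sets $B_i$ fits within the bound of Proposition~\ref{pro:grid}. This proves Theorem~\ref{thm:syn}(b).

\subsection{Nonbranching Plants}

With arbitrary lengths, even short plays have exponentially many durations, so a different argument is needed. Assume that ${\bf P}$ is nonbranching, and form a weighted graph on $P$ with the following edges:
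\begin{itemize}
\item $p\to\eta(p,\tick)$, of duration $\ell(p)$, whenever $\tick\in\Sigma(p)$;
\item $p\to\eta(p,\sigma)$, of duration $0$, whenever $\sigma\neq\tick$ and $\{\sigma\}$ is admissible at $p$.
\end{itemize}
An edge of duration $w$ leaving $p$ serves $\tau(p)$ and changes the budget $r$ to $r\ominus_pw$.

\begin{lem}\label{lem:edge}
If some edge leads from a position $(p,r)$ into $W$, then $(p,r)\in W$. Conversely, if $(p,r)\in W$ and $\tau(p)\ne\mathcal I$, then some edge leads from $(p,r)$ into $W$.
\end{lem}

{\it Proof:} The first claim follows from (W1) when the event of the edge forms an admissible singleton. The remaining case is a tick edge $p\to p^+$ at a phase with an uncontrollable event $\sigma$. A witness at $(p^+,r\ominus_p\ell(p))$ contains $\sigma$. By Definition~\ref{def:nb}(ii), $(\eta(p,\sigma),r\ominus_p(\ell(p)+w))\in W$ for some $w\ge0$. By upward closure, $(\eta(p,\sigma),r\ominus_p(\ell(p)-1))\in W$. So $\{\sigma,\tick\}$ is a witness at $(p,r)$.

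For the converse, take a witness $\gamma$, which is nonempty by (A3). If $\tick\in\gamma$, use the tick edge. Otherwise $\gamma$ contains an admissible singleton, whose edge leads into $W$. Indeed, if $p$ has an uncontrollable event, then $\gamma$ is itself a singleton. If not, choose a forcible event of $\gamma$ when $\tick\in\Sigma(p)$, and any event of $\gamma$ otherwise. \eop

For a finite path $\pi$, let $|\pi|$ be its duration and $S(\pi)$ the set of tasks it serves. Let $\hd_i(\pi)$ and $\tl_i(\pi)$ be the durations of its longest prefix and its longest suffix that do not serve $i$. Call $\pi$ \emph{valid} if, for every $i$, each stretch strictly between two consecutive edges serving $i$ has duration at most $N_i$.

Starting from $r\in R$, the budget stays in $R$ along $\pi$ exactly when $\pi$ is valid and $\hd_i(\pi)\le r_i$ and $\tl_i(\pi)\le N_i$ for all $i$. Its final coordinate $i$ is $N_i-\tl_i(\pi)$ for $i\in S(\pi)$.

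Write $\pi'\preceq\pi$ if the two paths have the same endpoints and serve the same tasks, and none of $|\cdot|$, $\hd_i$, $\tl_i$ is larger for $\pi'$ than for $\pi$. This relation is transitive and has the following \emph{replacement property}: if $\alpha\pi\beta$ and $\pi'$ are valid and $\pi'\preceq\pi$, then $\alpha\pi'\beta$ is valid and $\alpha\pi'\beta\preceq\alpha\pi\beta$. To see this, fix $i$. If $i\notin S(\pi)$, only one maximal stretch not serving $i$ changes, and it does not grow. If $i\in S(\pi)$, the stretches across the two ends of $\pi$ do not grow, and those inside $\pi'$ are bounded by its validity.

The next proof describes a path through prefixes and suffixes that use fewer tasks. This idea comes from the Green--Rees theorem on idempotent semigroups \cite{GR}.

\begin{lem}\label{lem:rep}
Fix $M$. For each $S\subseteq\mathcal I$ there is a family $\mathcal R_S$ of $O\big((n^2|\Sigma|)^{3^{|S|}}\big)$ valid paths, each serving exactly $S$, with this property: for every valid $\pi$ with $S(\pi)=S$, some $\pi'\in\mathcal R_S$ satisfies $\pi'\preceq\pi$. The endpoints and the values $|\cdot|,\hd_i,\tl_i$ of these paths can be computed in $O\big(n^3+(n^2|\Sigma|)^{3^{|S|}}\big)$ operations.
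\end{lem}

{\it Proof:} For $\mathcal R_\emptyset$, take for each ordered pair of phases a shortest path that serves no task, if one exists. Empty paths are allowed.

Let $S\ne\emptyset$, and put $\mathcal R_{<S}=\bigcup_{S'\subsetneq S}\mathcal R_{S'}$. A \emph{block} is a valid path $\alpha e$, where $\alpha\in\mathcal R_{<S}$, $e$ is an edge, and $S(\alpha e)=S$. Draw an arc from block $\beta$ to block $\beta'$ if $\beta\beta'$ is a valid path. Every block serves all of $S$, so in a concatenation of blocks, consecutive edges serving a task lie in the same or in adjacent blocks. A sequence of blocks therefore forms a valid path exactly when it is a walk along arcs.

For each choice of first and last block, select a walk $\omega$ of least total duration, if one exists. A single block counts as a walk. Let $\mathcal R_S$ consist of all valid paths $\omega\zeta$ with $\omega$ selected and $\zeta\in\mathcal R_{<S}$.

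Now let $\pi$ be valid with $S(\pi)=S$. Repeatedly cutting off the shortest prefix that serves all of $S$ gives
\[
\pi=\alpha_1e_1\cdots\alpha_te_t\,\zeta,\qquad t\ge1,
\]
where each $\alpha_j$ and $\zeta$ serves a proper subset of $S$. By induction and replacement, we may assume that all these factors lie in $\mathcal R_{<S}$. Then $\alpha_1e_1,\dots,\alpha_te_t$ is a walk of blocks. The selected walk with the same first and last block has no larger duration. It has the same $\hd_i$ and $\tl_i$ for $i\in S$, and for $i\notin S$ these values equal the duration. One more replacement gives the required member of $\mathcal R_S$.

There are at most $|\Sigma||\mathcal R_{<S}|$ blocks, so $|\Sigma||\mathcal R_S|\le(|\Sigma||\mathcal R_{<S}|)^3$. With $|\mathcal R_\emptyset|\le n^2$, this gives the size bound. The validity and the stored values of a concatenation are computed from the stored values of its factors. The shortest walks are found by a cubic all-pairs algorithm. Each of the at most $M$ levels multiplies durations by at most a polynomial factor, so all numbers have polynomial bit length. \eop

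\begin{pro}\label{pro:nb}
If ${\bf P}$ is nonbranching, the grid with $B_i=\{\hd_i(\pi)\mid\pi\in\mathcal R_{<\mathcal I}\}\cap[0,N_i]$ is adequate.
\end{pro}

{\it Proof:} Let $r$ be minimal in $W_p$. Using Lemma~\ref{lem:edge}, follow edges inside $W$ from $(p,r)$. Stop as soon as the path $\pi$ traversed and its last phase $\bar p$ satisfy $S(\pi)\cup\tau(\bar p)=\mathcal I$. The process stops, by the count in (W3). Also $S(\pi)\ne\mathcal I$, since otherwise it would have stopped one edge earlier.

The path $\pi$ is valid, so there is $\pi'\in\mathcal R_{<\mathcal I}$ with $\pi'\preceq\pi$. Put $r'_i=\hd_i(\pi')$. Then $r'\le r$ and $r'\in B$. From $r'$ the budget stays in $R$ along $\pi'$. On the coordinates in $S(\pi)$, it ends at least as high as the budget from $r$ along $\pi$. The other coordinates lie in $\tau(\bar p)$. By (W1) and (W2) the final position is in $W$. Applying Lemma~\ref{lem:edge} backwards along $\pi'$ gives $r'\in W_p$. Hence $r=r'\in B$. \eop

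This grid has $O\big((n^2|\Sigma|)^{M3^{M-1}}\big)$ points, and Proposition~\ref{pro:grid} gives Theorem~\ref{thm:syn}(c).

\begin{remark}
If (A1) and (A2) are omitted, the same proofs describe the supremal bounded-time completable sublanguage $\sup\mathcal{BTC}$ of \cite[Section IV]{Z}. Every singleton is then admissible, so Lemma~\ref{lem:edge} needs no assumption on ${\bf P}$. For fixed $M$, a counter implementation of $\sup\mathcal{BTC}$ is thus computable within the bound of Theorem~\ref{thm:syn}(c) for \emph{every} phase automaton. \hfill$\diamond$
\end{remark}

\section{Complexity for a Fixed Number of Tasks}

This section proves Theorem~\ref{thm:cls}.

\subsection{Upper Bounds}

Membership in EXPTIME follows from Theorem~\ref{thm:syn}(a). For $M\le2$, call a phase $p$ \emph{marked} if $\tau(p)\ne\emptyset$. A \emph{threshold table} $\theta$ assigns to each marked phase a vector in $R$ or the value $\infty$. Let $Z_\theta$ be the set of positions from which the supervisor can force the following goal: the play meets a marked phase, possibly at once, and the first such phase $p'$ is met with budget at least $\theta(p')$.

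Membership of $(p,r)$ in $Z_\theta$ can be tested in polynomial time. For marked $p'$ and all $j$, put $\val_j(p')=\max_i(\theta_i(p')-r_i)$. For unmarked $p'$, put $\val_0(p')=\infty$ and
\[
\val_{j+1}(p')=\min_{\gamma\text{ admissible}}\ \max_{\sigma\in\gamma}\big(w_0(p',\gamma,\sigma)+\val_j(\eta(p',\sigma))\big).
\]
It suffices to minimize over the admissible patterns of the form $(\Sigma(p')\cap\Sigma_{uc})\cup\{\sigma\}$, since each nonempty admissible pattern contains one of these with the same durations. By induction, the goal can be forced within $j$ moves from $p'$ with budget $r-(t,\dots,t)$ exactly when $t+\val_j(p')\le0$. As in Proposition~\ref{pro:few}, a strategy that minimizes the worst-case number of moves yields irredundant plays. These serve no task, so they have fewer than $n$ moves. Thus $(p,r)\in Z_\theta$ if and only if $\val_n(p)\le0$.

Call $\theta$ \emph{stable} if, for each marked $p$ with $\theta(p)$ finite, some admissible pattern at $(p,\theta(p))$ has all its outcomes in $Z_\theta$. Stability can be checked in polynomial time. If $\theta$ is stable, then $Z_\theta$ is invariant, so $Z_\theta\subseteq W$.

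For $M\le2$ and marked $p$, (W2) shows that $W_p$ depends on at most one coordinate. So $W_p$ has a least element $\theta^*(p)$, or it is empty and we put $\theta^*(p)=\infty$. We have $W\subseteq Z_{\theta^*}$ by (W3). Hence $\theta^*$ is stable and $Z_{\theta^*}=W$. This table is the implementation claimed in Theorem~\ref{thm:cls}(b). It also follows that an instance is solvable exactly when some stable $\theta$ has $(p_0,r(\epsilon))\in Z_\theta$, which proves membership in NP.

For $M=1$, start with $\theta\equiv0$, so that $W\subseteq Z_\theta$. If a marked phase $p$ violates stability, then $0\notin W_p$, and $W_p=\emptyset$ by (W2). Setting $\theta(p)=\infty$ thus preserves $W\subseteq Z_\theta$. After at most $n$ such steps $\theta$ is stable and $Z_\theta=W$. This proves Theorem~\ref{thm:cls}(a).

\subsection{Arenas and Folding Circuits}

An \emph{arena} is a finite directed multigraph without dead ends and with an initial vertex. Each vertex is owned by the supervisor or by the plant, and its owner chooses the next edge. An edge $e$ has an integer delay $d(e)\ge1$ and serves a set of tasks, which is empty unless stated otherwise. Every task has an \emph{age}, initially $0$. Traversing $e$ resets the ages of the tasks it serves to $0$ and adds $d(e)$ to the others. The supervisor wins if the age of each task $i$ never exceeds $N_i$.

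An arena defines a sequential TDES whose activities are its vertices and edges. Each edge $e$ has its own start event and end event. The start event leads from the source of $e$ to the activity $e$. At a supervisor vertex it is prohibitible and forcible, with bounds $(0,\infty)$. At a plant vertex it is uncontrollable, with bounds $(0,0)$. The end event leads from $e$ to its target and is uncontrollable, with bounds $(d(e),d(e))$. The states of activity $e$ are marked for the tasks that $e$ serves, and $E=\Sigma^*$.

With $r_i$ equal to $N_i$ minus the age of task $i$, the phase game of this TDES is the arena game, except that the supervisor may let ticks pass at its own vertices. This does not help. By (W3) it must eventually choose a pattern without $\tick$, and by (W1) it could have done so at once. So the instance is solvable exactly when the supervisor wins the arena.

Our arenas have a \emph{sink}, whose only edge is a loop of delay $1$ serving all tasks. Every cycle in them serves some task, so the resulting plants are nonblocking, as assumed in \cite{Z}.

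A \emph{folding circuit} is a straight-line program with one integer input $v$, built from the gates $-z$, $z+c$ for integer constants $c$, $\min(z,z')$ and $\max(z,z')$. In particular it can compute $|z|$. The next lemma evaluates such a circuit using positive delays only. Alternating minima and maxima were used in a similar way in \cite{FIS}, to produce exponentially many oscillations and to encode formulas in priced timed games.

\begin{lem}\label{lem:fold}
Let $g$ be a folding circuit with $s\ge1$ gates. Let $C$ be a positive integer exceeding the absolute values of its constants, and put $T=sC$. One can build in polynomial time an acyclic arena fragment that serves no task, has one entry and two exits $o^+,o^-$, and has the following properties.

(i) Every path from the entry to an exit has total delay $T+t$ for some $t$ with $|t|<T$.

(ii) For all integers $u,v$, the supervisor can force
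\begin{equation}\label{eq:goal}
\text{exit $o^+$ with }u+v+t\le0,\quad\text{or exit $o^-$ with }u-v+t\le0,
\end{equation}
if and only if $u+g(v)\le0$.
\end{lem}

{\it Proof:} Let $z_0=v,z_1,\dots,z_s=g$ be the values computed by the circuit. Create vertices $z_j^+$ and $z_j^-$ for each $j$. The entry is $z_s^+$ and the exits are $o^\pm=z_0^\pm$. The edges are as follows.
\begin{itemize}
\item For $z_j=-z_h$, add $z_j^\pm\to z_h^\mp$ with delay $(j-h)C$.
\item For $z_j=z_h+c$, add $z_j^\pm\to z_h^\pm$ with delay $(j-h)C\pm c$.
\item For $z_j=\min(z_h,z_{h'})$, add $z_j^\pm\to z_h^\pm$ and $z_j^\pm\to z_{h'}^\pm$, with delays $(j-h)C$ and $(j-h')C$. The supervisor owns $z_j^+$ and the plant owns $z_j^-$.
\item For a maximum, add the same edges and exchange the owners.
\end{itemize}
All delays are positive. A path from $z_j^\pm$ to an exit has delay $jC+t$, where $t$ is a sum of at most $j$ signed constants. This gives (i).

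We show by induction on $j$ that (\ref{eq:goal}) can be forced from $z_j^\pm$ exactly when $u\pm z_j\le0$. For $j=0$ this is the definition. A negation exchanges the signs, and an addition replaces $u$ by $u\pm c$. For a minimum, $u+z_j\le0$ holds when $u+z\le0$ for at least one argument $z$, while $u-z_j\le0$ holds when $u-z\le0$ for both arguments. This matches the ownership. The maximum is symmetric. \eop

\subsection{Two Tasks}

\begin{pro}
Deciding the winner of an arena with two tasks and equal deadlines is NP-hard.
\end{pro}

{\it Proof:} Let $\varphi$ be a CNF formula with $m$ variables. Define $y_1=v$ and $y_{j+1}=|y_j|-2^{m-j}$ for $j<m$. Represent the $j$th variable by $1-y_j$ and its negation by $1+y_j$. Let $g(v)$ be the maximum over the clauses of the minimum over their literals.

If $g(v)\le0$, then making variable $j$ true exactly when $y_j>0$ satisfies $\varphi$. Conversely, write a satisfying assignment as signs $b_j\in\{\pm1\}$. Put $y_m=b_m$ and, going backwards, $y_j=b_j(y_{j+1}+2^{m-j})$. By induction, $y_j$ has sign $b_j$ and $1\le|y_j|<2^{m-j+1}$. So $v=y_1$ satisfies $|v|<2^m$ and $g(v)\le0$.

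Apply Lemma~\ref{lem:fold} with $C=2^m$, and take two copies of the fragment, indexed by the tasks $i=1,2$. In copy $i$, add
\begin{itemize}
\item an edge from $o^+$ to the sink, with delay $2T$, serving only task $3-i$;
\item an edge from $o^-$ to the entry of copy $3-i$, with delay $1$, serving only task $i$.
\end{itemize}
The play starts at the entry of copy 1, and $N_1=N_2=4T+1$.

At the entry of copy $i$, task $3-i$ has age $0$. Write the age of task $i$ as $T+1+x$, and consider integers $x$ in $J=[-T-1,T]$. Initially $x=-T-1$. No deadline is missed inside the copy. If the play leaves through $o^+$, task $i$ reaches the sink with age $4T+1+x+t$, so the supervisor wins exactly when $x+t\le0$. If it leaves through $o^-$, it enters the other copy with the new value $x=t\in J$. By symmetry, the same values of $J$ are winning in both copies.

Suppose that the supervisor wins, and let $v$ be the largest winning value in $J$. From $x=v$ it can force exit $o^+$ with $v+t\le0$, or exit $o^-$ with $t\le v$. This is (\ref{eq:goal}) with $u=0$. Hence $g(v)\le0$, and $\varphi$ is satisfiable.

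Conversely, let $g(v)\le0$ with $|v|<2^m\le T$. In each copy, let the supervisor use the strategy of Lemma~\ref{lem:fold} for $u=0$ and this $v$. Then $x\le v$ at every entry, and any exit through $o^+$ has $x+t\le v+t\le0$. So the supervisor wins. \eop

This completes the proof of Theorem~\ref{thm:cls}(b).

\subsection{Three Tasks}

A \emph{shift-register game} has a finite set $\mathcal S$ of control states, each owned by the supervisor or the plant. Some states are rejecting. The game has a register $(b_1,\dots,b_m)\in\{\pm1\}^m$, a nonempty rule set $\Delta(s,b)\subseteq\mathcal S\times\{\pm1\}$ for each $s\in\mathcal S$ and $b\in\{\pm1\}$, and an initial state and register. In state $s$, the owner chooses $(s',b')\in\Delta(s,b_1)$. The state becomes $s'$ and the register becomes $(b_2,\dots,b_m,b')$. The supervisor wins if no rejecting state is ever reached.

We use the theorem of Chandra, Kozen and Stockmeyer \cite{CKS} that alternating space $O(f)$ equals deterministic time $2^{O(f)}$ for $f$ at least logarithmic. For polynomial $f$, at a constant-factor cost in space, the alternating machine may be assumed to have one binary tape, to halt on every branch, and to have a move in each nonhalting configuration.

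If such a machine uses $m$ cells, it is simulated by a shift-register game with $O(m^2)$ control states. The register holds a cyclic shift of the tape. The control state holds the machine state, the head position, and the index of the cell at the front of the register. If that cell is under the head and the machine has not halted, a machine move is applied. The supervisor makes the existential choices and the plant makes the universal ones. Otherwise the front bit is appended unchanged. A control state is rejecting when its machine state is. The supervisor wins exactly when the machine accepts, so these games are EXPTIME-hard.

\begin{pro}\label{pro:three}
From a shift-register game with $m$ bits, one can construct in polynomial time an arena with the same winner, three tasks, and common deadline $N=O(m8^m)$.
\end{pro}

The register is stored in base $-8$ in the ages of two tasks, with opposite signs. The supervisor announces the digits one at a time, and the plant may challenge each announcement. The resulting delays copy the number, divided by $-2$, to the next pair of tasks. After three copies it is back in the original pair, shifted by one digit.

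{\it Proof:} Put $H=8^{m+1}$. For $0\le h\le3$ and $1\le j\le m$, let
\[
\omega_{h,j}=(-2)^{3j-h},\qquad v_h=\sum_{j=1}^mb_j\omega_{h,j}.
\]
Then $v_{h+1}=-v_h/2$. The register is encoded by $v_0=\sum_jb_j(-8)^j$. After a step that appends $b'$, its code is
\begin{equation}\label{eq:shift}
v_3+\xi,\qquad\text{where }\xi=b'(-8)^m-b_1 .
\end{equation}

\emph{Digit circuits.} Fix $h\le2$ and $j$, and put $\omega=|\omega_{h,j}|$. The terms of $v_h$ with index above $j$ are multiples of $8\omega$. The sum $y$ of the remaining terms satisfies $|y-b_j\omega_{h,j}|\le\omega/7$. In particular $|y|\le2\omega$, so
\[
y=\operatorname{dist}(v_h+2\omega,\,8\omega\mathbb Z)-2\omega .
\]
We have $|v_h+2\omega|\le H$. For $|z|\le H$, the distance to $8\omega\mathbb Z$ is computed by taking $|z|$ and then applying $z\mapsto\min(z,c-z)$ for $c=H,H/2,\dots,8\omega$. Each application preserves the distance and maps $[0,c]$ into $[0,c/2]$, and on $[0,4\omega]$ the distance equals $z$. Multiplying $y$ by the sign of $\omega_{h,j}$ gives a folding circuit $g_{h,j}$ with $b_jg_{h,j}(v_h)\ge6\omega/7$. It has $O(m)$ gates and constants of absolute value at most $H$. For $\beta\in\{\pm1\}$ and $|u|\le\omega/2$, it follows that
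\begin{equation}\label{eq:digit}
u-\beta g_{h,j}(v_h)\le0\iff\beta=b_j .
\end{equation}

\emph{Main edges.} Each main edge has delay $H+a$, where $|a|<H$. We call $a$ its \emph{deviation}. A \emph{read} of $(h,j)$ consists of two consecutive main edges. The supervisor first announces $\beta\in\{\pm1\}$ by choosing one of two edges of deviation $0$. At the vertex reached, the plant either challenges, as described below, or takes a \emph{continuing} main edge.

There is a vertex for each control state $s$. If $s$ is rejecting, its only edge goes to the sink with delay $N+1$. Otherwise one step of the game is simulated as follows.

1) Read $(0,1)$, with continuing edge of deviation $0$. Let $\beta$ be the announcement.

2) The owner of $s$ chooses $(s',b')\in\Delta(s,\beta)$ by an edge of deviation $0$. The later vertices of this step record $s'$ and $\xi=b'(-8)^m-\beta$. Put $\xi_0=\xi_1=0$ and $\xi_2=\xi$.

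3) Perform passes $h=0,1,2$, with task roles $(i,i',i'')=(1,2,3),(2,3,1),(3,1,2)$ respectively. Pass $h$ consists of
\begin{itemize}
\item an edge of deviation $2\xi_h$ that serves $i''$;
\item reads of $(h,1),\dots,(h,m)$ in this order, where the continuing edge after announcement $\beta$ for $(h,j)$ has the integer deviation $\beta\omega_{h,j}/2$, and the two continuing edges of a read have the same target;
\item an edge of deviation $-\xi_h$.
\end{itemize}
The last edge of pass 2 enters the vertex of $s'$.

A step traverses $\kappa=6m+9$ main edges and serves each task once, always at the same place. The age of task $i$ is therefore $H\nu_i+x_i$. Here $\nu_i\le\kappa$ is the number of main edges since $i$ was served, which depends only on the vertex, and $x_i$ is the sum of their deviations. At the start of a step, $\nu_1=4m+3$ and $\nu_2=2m+1$. We maintain there the invariant
\begin{equation}\label{eq:inv}
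(x_1,x_2)=(v_0,-v_0).
\end{equation}

To produce these ages for the first step, let $v_0$ encode the initial register. The arena begins with an edge of delay $(2m+2)H+2v_0$ serving task 2. It is followed by an edge of delay $(2m+1)H-v_0$ into the initial control state. The age of task 3 is not tested before it is reset in pass 0. At all main vertices, every age is at most $2\kappa H$.

\emph{Truthful announcements preserve (\ref{eq:inv}).} Suppose that pass $h$ starts with $(x_i,x_{i'})=(v_h,-v_h)$ and that the earlier announcements are true. At the plant vertex of the read of $(h,j)$,
\[
(x_i,x_{i'})=(2\xi_h+u+v_h,\ 2\xi_h+u-v_h),\qquad u=\tfrac12\sum_{j'<j}b_{j'}\omega_{h,j'} ,
\]
and $|u|\le|\omega_{h,j}|/14$. The same formula holds for the read in 1), with $h=0$, $(i,i')=(1,2)$ and $u=0$. The true announcements of the pass contribute the total deviation $v_h/2$, so the pass ends with
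\[
x_{i'}=-v_h+2\xi_h+v_h/2-\xi_h=v_{h+1}+\xi_h,\qquad x_{i''}=v_h/2-\xi_h=-(v_{h+1}+\xi_h).
\]
For $h=0,1$ this is the starting condition of the next pass. For $h=2$ we have $(i',i'')=(1,2)$, and (\ref{eq:shift}) gives (\ref{eq:inv}) for the new register.

\emph{Challenges.} Consider the plant vertex after announcement $\beta$ in a read of $(h,j)$. If all earlier announcements were true, the ages of $i$ and $i'$ are $\alpha+u+v_h$ and $\alpha'+u-v_h$. The constants $\alpha=H\nu_i+2\xi_h$ and $\alpha'=H\nu_{i'}+2\xi_h$ depend only on the vertex.

The challenge is an edge of delay $1$ into a fresh copy of the fragment of Lemma~\ref{lem:fold} for the circuit $-\beta g_{h,j}$, with $C=2H$. From $o^+$, an edge of delay $N-\alpha-T-1$ serving all tasks except $i$ goes to the sink. From $o^-$, an edge of delay $N-\alpha'-T-1$ serving all tasks except $i'$ goes to the sink. Let $T^*=O(mH)$ be the largest $T$ among the fragments, and set
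\[
N=2\kappa H+2T^*+2=O(m8^m).
\]
All delays are positive, and no deadline is missed on main edges or inside a fragment. At the sink, the one task that was not served has age $N+u+v_h+t$ after $o^+$, and age $N+u-v_h+t$ after $o^-$. By Lemma~\ref{lem:fold} and (\ref{eq:digit}), the supervisor wins the challenge exactly when $\beta=b_j$.

The plant therefore wins by challenging the first false announcement, and loses if it challenges while all announcements are true. Truthful, unchallenged plays follow the shift-register game, and they miss a deadline exactly when a rejecting state is reached. So the two games have the same winner. The arena has $O(|\mathcal S|m^2)$ vertices, and its delays have $O(m)$ bits. \eop

{\it Proof of Theorem~\ref{thm:cls}(c):} Proposition~\ref{pro:three} gives EXPTIME-hardness for $M=3$. For larger $M$, add copies of task 1.

For the second claim, the time hierarchy theorem \cite{HS} provides a language that is decidable in time $O(4^x)$ on inputs of length $x$, but not in time $O(2^x)$. By \cite{CKS} it has an alternating machine using $m\le cx$ binary cells, for some constant $c$. Our reduction produces instances of size polynomial in $x$, with $N\le2^{4cx}$ for large $x$. An algorithm as in the statement with $\varepsilon=1/(8c)$ would decide the language in time $2^{x/2}x^{O(1)}$, a contradiction. \eop

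\begin{remark}
The number of tasks must be fixed in Theorem~\ref{thm:syn}(b) and (c), unless $\mathrm P=\mathrm{PSPACE}$. Pinwheel scheduling asks for an infinite sequence of unit jobs in which job $i$ occurs in every window of $d_i$ slots, and it is PSPACE-complete for binary $d_i$ \cite{Pin}. Apart from the trivial case where some $d_i=1$, it is the arena with one supervisor vertex, a loop of delay $1$ serving each task $i$, and $N_i=d_i-1$. This instance is nonbranching and has $k=1$. \hfill$\diamond$
\end{remark}

\section{Conclusion and Future Work}

For a fixed number of tasks, the maximally permissive bounded-time nonblocking supervisor can be synthesized without expanding time, provided that the phase automaton has a fixed number of distinct lengths or is nonbranching. Without these conditions the problem is polynomial for one task, NP-complete for two, and EXPTIME-complete for three or more.

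Two questions remain. The exponents in Theorem~\ref{thm:syn}(b) and (c) grow exponentially with $M$, and we have not shown that this is necessary. Also, a plant with concurrently running timers may have no phase automaton much smaller than its tick-automaton. It would be useful to find classes of such plants for which synthesis is still independent of the clock resolution.

\begin{thebibliography}{99}
\small

\bibitem{RW} P.~Ramadge and W.~Wonham, ``Supervisory control of a class of discrete event processes,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~1, pp.~206--230, 1987.

\bibitem{WC} W.~Wonham and K.~Cai, \emph{Supervisory Control of Discrete-Event Systems}. Springer, 2019.

\bibitem{BW} B.~Brandin and W.~Wonham, ``Supervisory control of timed discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~2, pp.~329--342, 1994.

\bibitem{ZWWC} R.~Zhang, J.~Wang, Z.~Wang, and K.~Cai, ``Quantitatively nonblocking supervisory control of discrete-event systems,'' \emph{Automatica}, 2024; arXiv:2108.00721.

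\bibitem{Z} R.~Zhang, J.~Wu, J.~Gou, Y.~Zhu, and K.~Cai, ``Bounded-time nonblocking supervisory control of timed discrete-event systems,'' arXiv:2403.08781, 2024.

\bibitem{Mir} S.~Miremadi, Z.~Fei, K.~\AA kesson, and B.~Lennartson, ``Symbolic supervisory control of timed discrete event systems,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~23, no.~2, 2015.

\bibitem{Ras} A.~Rashidinejad, M.~Reniers, and M.~Fabian, ``Supervisory control synthesis of timed automata using forcible events,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~2, pp.~1074--1080, 2024.

\bibitem{BCKN} T.~Br\'azdil, K.~Chatterjee, A.~Ku\v{c}era, and P.~Novotn\'y, ``Efficient controller synthesis for consumption games with multiple resource types,'' in \emph{Proc. CAV}, 2012; arXiv:1202.0796.

\bibitem{HO} H.-M.~Ho and J.~Ouaknine, ``The cyclic-routing UAV problem is PSPACE-complete,'' in \emph{Proc. FoSSaCS}, 2015; arXiv:1411.2874.

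\bibitem{Pin} D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis, C.~Papadimitriou, C.~Pergaminelis, and T.~Tolias, ``Pinwheel scheduling is PSPACE-complete,'' arXiv:2611.34869, 2026.

\bibitem{JT} M.~Jurdzi\'nski and A.~Trivedi, ``Reachability-time games on timed automata,'' in \emph{Proc. ICALP}, 2007.

\bibitem{CDRR} K.~Chatterjee, L.~Doyen, M.~Randour, and J.-F.~Raskin, ``Looking at mean-payoff and total-payoff through windows,'' \emph{Inf. Comput.}, vol.~242, pp.~25--52, 2015; arXiv:1302.4248.

\bibitem{Rac} C.~Rackoff, ``The covering and boundedness problems for vector addition systems,'' \emph{Theor. Comput. Sci.}, vol.~6, pp.~223--231, 1978.

\bibitem{GR} J.~A.~Green and D.~Rees, ``On semi-groups in which $x^r=x$,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, pp.~35--40, 1952.

\bibitem{FIS} J.~Fearnley, R.~Ibsen-Jensen, and R.~Savani, ``One-clock priced timed games are PSPACE-hard,'' in \emph{Proc. LICS}, 2020; arXiv:2001.04458.

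\bibitem{CKS} A.~Chandra, D.~Kozen, and L.~Stockmeyer, ``Alternation,'' \emph{J. ACM}, vol.~28, no.~1, pp.~114--133, 1981.

\bibitem{HS} J.~Hartmanis and R.~Stearns, ``On the computational complexity of algorithms,'' \emph{Trans. Amer. Math. Soc.}, vol.~117, pp.~285--306, 1965.

\end{thebibliography}

\end{document}
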